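# Privacy Amplification by Iteration at the Smooth Rate for Non-smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that noisy subgradient descent on convex Lipschitz losses amplifies privacy at the same rate as on smooth losses, once the noise exceeds a universal multiple of the Lipschitz constant. An example used $k$ steps before the end of training has privacy loss $O(1/k)$ in Kullback–Leibler and Rényi divergence, in every dimension, and the leading constant tends to the optimal one as the noise grows. Existing bounds for this algorithm do not decay with $k$. The proof shows that a subgradient step placed between two Gaussian perturbations is non-expansive in Wasserstein distance, although the step itself may be discontinuous. For constrained problems, we show that the usual projected algorithm misses the smooth rate however large the noise is. Adding part of the noise after the projection restores the rate.

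## 1 Introduction

Most training algorithms publish only their final iterate, and a basic question in private learning is how much protection comes from hiding the others. Feldman et al. [15] answered it for noisy gradient descent on smooth convex losses: an example used $k$ steps before the end has its Rényi privacy loss divided by $k$. This *privacy amplification by iteration*, together with related arguments, has given privacy guarantees that do not grow with training time [2, 8, 12] and sharp mixing times for the Langevin algorithm [3].

Amplification by iteration relies on smoothness to make the gradient step non-expansive. It therefore excludes the hinge loss, absolute and quantile losses, and $\ell_1$ penalties. For an $L$-Lipschitz convex loss, a subgradient step of size $\eta$ can increase squared distances by $4\eta^2L^2$, and these increases can accumulate [7]. One can replace the loss by its Gaussian convolution or Moreau envelope [2, 15], but each step then requires an exact integral or a proximal oracle.

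Several works analyze the algorithm without such a replacement. Chien and Li [11] allow Hölder continuous gradients. Contraction coefficients [6] need no smoothness, but they require a domain of finite diameter $D$, and the gain per step is exponentially small in $D^2$ divided by the noise variance.

The closest work is that of Bravo, Flores-Mella and Guzmán [9], who optimize the argument of [15] exactly for Lipschitz convex losses. With noise variance $\eta^2\sigma^2$, they bound the Rényi divergence of order $\alpha$ between two runs of length $k$, started at distance $D$, by
$$
\frac{\alpha}{2\eta^2\sigma^2}\Big(\frac{D^2}{k}+4\eta^2L^2\sum_{t=1}^k\frac1t\Big).\tag{1}
$$
The second term vanishes neither with time nor with the sample size. They conclude that the method yields no non-trivial amplification for non-differentiable losses. This leaves open whether the algorithm itself attains the smooth rate.

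### 1.1 Our contributions

We show that it does, provided $\sigma$ exceeds a universal multiple of $L$. For the unmodified, unconstrained algorithm, the harmonic sum in the Kullback–Leibler (KL) version of (1) can be replaced by $1/k$, at the cost of a factor $1+O(L^2/\sigma^2)$. We obtain corresponding Rényi and $(\varepsilon,\delta)$ guarantees, both for a single pass and for arbitrarily long training with weight decay. We also recover the generalization bound known for smooth losses.

With constraints, the answer depends on where the noise is added. For the usual projected algorithm we prove a lower bound of order $k^{-1+L^2/(12\sigma^2)}$, so the smooth rate fails. If part of the noise is added after the projection, all our upper bounds hold, as does the full-batch bounded-domain rate of [2].

| Paper | Assumptions | KL privacy loss after $k$ steps |
|---|---|---|
| Gaussian mechanism | L | $2L^2/\sigma^2$ |
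| Feldman et al. [15] | C, L, S | $2L^2/(\sigma^2k)$ |
| Bravo et al. [9] | C, L | $O(L^2\log(k+1)/\sigma^2)$ |
| **Present work** | C, L, N | $(1+O(L^2/\sigma^2))\,2L^2/(\sigma^2k)$ |
| **Present work**, lower bound | C, L, N, P | $\Omega\big((L^2/\sigma^2)\,k^{-1+L^2/(12\sigma^2)}\big)$ |

*Table 1. Key: C convex; L Lipschitz; S smooth; N $\sigma\ge150L$; P projection immediately before each subgradient evaluation.*

The main technical result is Theorem 3.4, a dimension-free Wasserstein non-expansion property of the noisy subgradient step.

## 2 Background and notation

### 2.1 Privacy and stability

Data sets $S=(z_1,\dots,z_n)$ and $\widehat S$ are *neighbours* if they differ in one entry. Hats denote objects built from $\widehat S$, and $P,\widehat P$ are the two output laws. We write $\Phi$ for the standard normal distribution function and $D_\alpha$ for the Rényi divergence. The following definition collects the two bounds that we prove.

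**Definition 2.1.** The pair $(P,\widehat P)$ is *$(\mu,p)$-close* if $\mathrm{KL}(P\|\widehat P)\le\mu^2/2$ and, for every event $A$ and $\delta\in(0,1)$,
$$
P(A)\le\Phi\big(\Phi^{-1}(\widehat P(A))+\delta^{-1/p}\mu\big)+\delta.\tag{2}
$$

For $p=\infty$, condition (2) is $\mu$-Gaussian differential privacy [13]. In general it gives approximate differential privacy through the standard inequality
$$
\Phi(\Phi^{-1}(u)+\nu)\le e^\varepsilon u+\Phi(-\varepsilon/\nu+\nu/2).\tag{3}
$$
Closeness is preserved by randomized post-processing, by the data-processing inequality and the concavity in $u$ of the left side of (3).

An algorithm $\mathcal A$ is *$\varepsilon$-uniformly stable* for a loss $f$ if $\mathbb Ef(\mathcal A(S),z)-\mathbb Ef(\mathcal A(\widehat S),z)\le\varepsilon$ for all neighbours and all $z$. Its expected generalization error is then at most $\varepsilon$ in absolute value [16, Theorem 2.2].

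### 2.2 Noisy subgradient descent

Fix a measurable subgradient $g(x,z)\in\partial f(\cdot,z)(x)$, and let $g_t$ be its average over the batch used at step $t$. With step size $\eta>0$, weight decay $\lambda\ge0$ and $c:=1-\eta\lambda$, the algorithm is
$$
x_t=c\,x_{t-1}-\eta g_t(x_{t-1})+\eta\sigma\xi_t,\qquad t=1,\dots,T.\tag{4}
$$
The point $x_0\in\mathbb R^d$ is fixed, the $\xi_t$ are independent $N(0,I_d)$ vectors, and only $x_T$ is released.

### 2.3 Wasserstein distance

We write $|\cdot|$ for the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The distance $W_p$ between two laws is the infimum of $\|X-Y\|_p$ over their couplings. It is lower semicontinuous under weak convergence, and optimal couplings can be chosen measurably [22].

**Lemma 2.2** ([4], Theorem 8.3.1). *Let $1<p<\infty$ and let $(\pi_r)_{0\le r\le R}$ be a weakly continuous curve of laws with finite $p$th moments. Suppose a jointly Borel field $u_r(y)$ satisfies $\frac{d}{dr}\int\varphi\,d\pi_r=\int\langle\nabla\varphi,u_r\rangle\,d\pi_r$ for all smooth compactly supported $\varphi$. Then $W_p(\pi_0,\pi_R)\le\int_0^R\|u_r\|_{L^p(\pi_r)}\,dr$.*

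## 3 The unconstrained setting

We first study (4) under two assumptions.

**Assumption 3.1.** For each $z$, the function $f(\cdot,z)$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3.2.** We have $\eta\lambda\le1/2$, and $p\ge2$ satisfies $\rho:=10^4pL^2/\sigma^2<1$.

In this section $p$ is only a parameter of the analysis. The choice $p=2$ is allowed whenever $\sigma\ge150L$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the outputs of (4) on neighbouring data sets are $(\mu,p)$-close with $\mu=\mu_0/\sqrt{1-\rho}$ in each of the following cases.*

*(a) One pass. If $\lambda=0$, $T=n$, step $t$ uses $z_t$, and the data sets differ in position $i$, then*
$$\mu_0=\frac{2L}{\sigma\sqrt{n-i+1}}.$$

*(b) Full batches with weight decay. If $\lambda>0$, then for every $T$,*
$$\mu_0=\frac{2L}{n\sigma}\sqrt{\frac{2-\eta\lambda}{\eta\lambda}}.$$

*If $p\ge6$, then also $D_\alpha(P\|\widehat P)\le(1+o(1))\,\alpha\mu^2/2$ for each fixed $\alpha>1$. Here $n-i\to\infty$ in (a) and $n\to\infty$ in (b), with $L,\sigma,\eta,\lambda,p$ fixed. The $o(1)$ is uniform in the dimension, the losses and $T$.*

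**Remark 3.2.** The value $\mu_0$ cannot be improved even for smooth losses. With the linear losses $\pm L\langle\theta,x\rangle$, $|\theta|=1$, the outputs are Gaussian, and their KL divergence equals $\mu_0^2/2$ in (a) and tends to it as $T\to\infty$ in (b).

For a target $\delta\le e^{-2}$, suppose $r:=100L\sqrt{\log(1/\delta)}/\sigma<1$ and take $p=\log(1/\delta)/r$. Then $\rho=r$, and the Gaussian parameter in (2) is $\mu_0e^r/\sqrt{1-r}$. So when each step is a sufficiently private Gaussian mechanism, the smooth guarantee holds up to a factor $1+O(r)$ and an additive $\delta$.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, and the batches are uniformly random subsets of a fixed size, independent of the noise. Then (4) is uniformly stable with*
$$\varepsilon=\frac{2L^2}{n}\min\{\eta T,\lambda^{-1}\}.$$

These are the rates of [16] for smooth losses. The non-smooth bound of [7] contains a further term of order $\eta L^2\sqrt T$, which does not decay with $n$.

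### 3.1 Methodology

The noise from the preceding step acts as a Gaussian smoothing of the subgradient, a connection explored in [10]. This makes the *mean* update non-expansive. It does not control the fluctuations around the mean, which are correlated with the retained noise and can carry information about the starting point. The next theorem controls the whole law.

**Theorem 3.4 (Wasserstein non-expansion).** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $\gamma$-Lipschitz. Let $K(x)$ be the law of*
$$Y=Z-\nabla\psi(Z)+\xi',\qquad Z=x+\xi,$$
*where $\xi,\xi'$ are independent $N(0,I_d)$ vectors. If $p\ge2$ and $\gamma\sqrt p\le1/40$, then*
$$W_p(K(x),K(y))\le|x-y|\qquad\text{for all }x,y.$$

The proof is in Appendix A. To see its structure, suppose $\psi$ has Hessian $H$. Moving $x$ in a unit direction $\theta$ moves the law of $Y$ with velocity $\theta-v$, where $v=\mathbb E[H(Z)\theta\mid Y]$. Although $H$ can be arbitrarily large, we show that $\mathbb E|v|^2\le10\gamma\,\mathbb E\langle\theta,v\rangle$. This is the co-coercivity inequality of a $10\gamma$-smooth function, and it settles $p=2$. Higher moments give larger $p$.

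Some bound on $\gamma$ is necessary. For $\psi(x)=\gamma|x|$ on $\mathbb R$, the mean of $K(x)$ has derivative $1-\gamma\sqrt{2/\pi}$ at zero, so the conclusion fails for $\gamma>\sqrt{2\pi}$.

To apply the theorem, set
$$
s_0=\frac{40\eta L\sqrt p}{c},\qquad s_1^2=\eta^2\sigma^2-(1+c^2)s_0^2\ \ge\ (1-\rho)\eta^2\sigma^2,
$$
where the inequality uses $c\ge1/2$. Split the noise of each step into independent parts with standard deviations $cs_0$, $s_1$ and $s_0$, added in that order. Let $y_t$ be the state before the last part is added. Then $x_T$ is a post-processing of $y_T$, and
$$
y_t=\Pi(m_t+s_1\zeta_t),\qquad m_t\sim K_t(y_{t-1}),\quad\zeta_t\sim N(0,I_d),\tag{5}
$$
where $\Pi$ is the identity in this section.

For $t\ge2$, $K_t(y)$ is the law of $cZ-\eta g_t(Z)+cs_0\xi'$ with $Z=y+s_0\xi$. The kernel $K_1$ is the fixed law $N(cx_0-\eta g_1(x_0),c^2s_0^2I_d)$, and we put $y_0=\widehat y_0=0$.

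For $t\ge2$, measuring the input in units of $s_0$ and the output in units of $cs_0$ turns $K_t$ into the kernel of Theorem 3.4, with $\gamma=\eta L/(cs_0)=1/(40\sqrt p)$. Let $b_t\ge\eta\sup_x|g_t(x)-\widehat g_t(x)|$. Sharing the noise gives $W_p(K_t(y),\widehat K_t(y))\le b_t$. Hence, for all $t\ge1$,
$$
W_p(K_t(y),\widehat K_t(y'))\le c|y-y'|+b_t.\tag{6}
$$

The next lemma extends the shift argument of [15] from non-expansive maps to kernels satisfying (6). Its KL part is essentially the shifted composition argument of [1].

**Lemma 3.5.** *Consider two chains of the form (5), with $\Pi$ non-expansive, that satisfy (6) for some $p\ge2$. Suppose their laws at time $\tau$ are within $W_p$-distance $r_\tau$. Let $a_{\tau+1},\dots,a_T\ge0$ be such that*
$$r_t:=c\,r_{t-1}+b_t-a_t\ge0\quad(\tau<t\le T),\qquad r_T=0.$$
*Then their laws at time $T$ are $(\mu,p)$-close with $\mu^2=s_1^{-2}\sum_ta_t^2$.*

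**Lemma 3.6.** *Fix $\alpha>1$ and $B<\infty$. Uniformly over $(\mu,p)$-close pairs with $p\ge6$ and $D_{2\alpha}(P\|\widehat P)\le B$, we have $D_\alpha(P\|\widehat P)\le(1+o(1))\alpha\mu^2/2$ as $\mu\to0$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* We apply Lemma 3.5 with $\tau=0$ and $r_0=0$.

In (a), $b_i=2\eta L$ and all other $b_t$ vanish. Take $a_t=b_i/(n-i+1)$ for $t\ge i$ and $a_t=0$ before. Then $\sum_t a_t^2=(\eta\sigma\mu_0)^2$.

In (b), $b_t=b:=2\eta L/n$. Take $a_t=b\,c^{T-t}(1+c)/(1+c^T)$. We have
$$c^{T-t}r_t=\sum_{j\le t}c^{T-j}(b-a_j).$$
This sum vanishes at $t=T$, and $b-a_j$ decreases in $j$, so every $r_t$ is non-negative. Moreover,
$$
\sum_ta_t^2=b^2\,\frac{1+c}{1-c}\cdot\frac{1-c^T}{1+c^T}\le(\eta\sigma\mu_0)^2.
$$

For the Rényi bound, run the two algorithms with shared noise. Suppose that at some step the points $cx_{t-1}-\eta g_t(x_{t-1})$ of the two runs are almost surely within distance $\Delta$, and that all later steps use identical data. The Gaussian divergence formula, joint quasi-convexity and data processing [21] then give
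$$D_{2\alpha}(P\|\widehat P)\le\alpha\Delta^2/s_1^2.\tag{7}$$
In (a) this holds at step $i$ with $\Delta=2\eta L$. In (b) it holds at step $T$ with $\Delta=2\eta L\sum_{j\ge0}c^j=2L/\lambda$. Lemma 3.6 now applies. ∎

*Proof of Theorem 3.3.* As in Farghly and Rebeschini [14], we bound stability by the Wasserstein distance between the output laws, and average over batches using the convexity of that distance.

Given the batches, iterating (6) bounds the $W_p$-distance of the outputs by $\sum_tc^{T-t}b_t$. For batch size $m$, we may take $b_t=2\eta L/m$ if the batch contains the changed example, and $b_t=0$ otherwise. Thus $\mathbb Eb_t=2\eta L/n$, and
$$W_1(P,\widehat P)\le\frac{2\eta L}{n}\min\Big\{T,\frac1{\eta\lambda}\Big\}.$$
Multiplying by the Lipschitz constant proves the claim. ∎

**Remark 3.7.** Let $\lambda=0$, and start two runs on the same data at distance $D$. By monotonicity of subgradients, (6) holds with $b_1=(D^2+4\eta^2L^2)^{1/2}$ and $b_t=0$ afterwards. Taking $a_t=b_1/T$ gives
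$$
\mathrm{KL}(P\|\widehat P)\le\frac{D^2+4\eta^2L^2}{2(1-\rho)\eta^2\sigma^2T},
$$
which is the improvement of (1) announced above. For the subgradient Langevin algorithm at inverse temperature $\beta$, we have $\sigma^2=2/(\eta\beta)$. The noise condition then asks that $\eta\beta L^2$ be below a universal constant.

## 4 The constrained setting

Let $\Pi$ now be the projection onto a closed convex set $\mathcal K$. The usual projected algorithm applies $\Pi$ to the right side of (4). For this algorithm, Theorem 3.1(a) is false.

**Theorem 4.1.** *Let $\lambda=0$ and $\gamma=L/\sigma\le1$. For every $T$, there are a dimension $d$, a compact convex set $\mathcal K\subset\mathbb R^d$, an initial point, and two sequences of convex $L$-Lipschitz losses differing only at step 1, such that the outputs of the usual projected algorithm satisfy*
$$
\mathrm{TV}(P,\widehat P)\ge\frac\gamma3\,T^{-1/2+\gamma^2/24},\qquad\mathrm{KL}(P\|\widehat P)\ge\frac{2\gamma^2}9\,T^{-1+\gamma^2/12}.
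$$

We therefore move part of the noise past the projection, keeping the total variance unchanged:
$$
x_t=\Pi\Big(c\,x_{t-1}-\eta g_t(x_{t-1})+\sqrt{\eta^2\sigma^2-s_0^2}\;\xi_t\Big)+s_0\xi_t'.\tag{8}
$$
Here the $\xi'_t$ are further independent standard Gaussian vectors. Each step still uses one batch subgradient, and (8) has the law of (4) when $\mathcal K=\mathbb R^d$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, Theorems 3.1 and 3.3 hold for (8) with any closed convex $\mathcal K$. If $\mathcal K$ has diameter $D$, $\lambda=0$ and full batches are used, then the outputs on neighbouring data sets are $(\mu,p)$-close with*
$$
\mu^2=\frac{16L^2}{(1-\rho)n^2\sigma^2}\min\Big\{T,\Big\lceil\frac{Dn}{2\eta L}\Big\rceil\Big\}.
$$
*If $p\ge6$, then for each fixed $\alpha>1$ also $D_\alpha(P\|\widehat P)\le(1+o(1))\alpha\mu^2/2$ as $n\to\infty$, uniformly in the dimension, the losses and $T$.*

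This has the same order as the bound of Altschuler and Talwar [2] for smooth losses.

### 4.1 Methodology

A projection can erase the noise in some direction and leave the iterate arbitrarily close to a kink. The next subgradient step can then copy the sign of one coordinate into another, while contracting the first by an arbitrarily small amount. Appendix C repeats this along a slowly rotating line to prove Theorem 4.1. In (8), the noise added after the projection prevents this mechanism.

*Proof of Theorem 4.2.* The projected points of (8) form the chain (5), with the same kernels as before. Since $\Pi$ is non-expansive, the proofs in Section 3.1 apply unchanged.

For the diameter bound, put $b=2\eta L/n$ and $k=\lceil D/b\rceil$. If $T\le k$, use Lemma 3.5 with $\tau=0$, $r_0=0$ and $a_t=b$. Otherwise use $\tau=T-k$, $r_\tau=D$ and $a_t=b+D/k\le2b$. In both cases $\sum_t a_t^2\le4b^2\min\{T,k\}$. Finally, (7) holds at step $T$ with $\Delta=D+2\eta L$, so Lemma 3.6 applies. ∎

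## 5 Conclusion

When the noise exceeds a universal multiple of the Lipschitz constant, amplification by iteration holds at its optimal rate without smoothness. The reason is that Gaussian noise on both sides of a subgradient step makes the step non-expansive as a map on distributions. A projection placed just before the step can remove this noise, and it then changes the exponent.

The results have limitations. The numerical constants are large and have not been optimized. The noise is compared with the Lipschitz constant of the batch average, which does not shrink with the batch size. The Rényi bounds are asymptotic for each fixed order, while the KL bounds and (2) are non-asymptotic. We have also not combined the argument with amplification by subsampling.

## References

[1] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

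[2] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

[3] J. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.

[4] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[5] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.

[6] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

[7] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[8] J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

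[9] M. Bravo, J. P. Flores-Mella and C. Guzmán. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. *JMLR*, 26, 2025.

[10] N. Chatterji, J. Diakonikolas, M. Jordan and P. Bartlett. Langevin Monte Carlo without smoothness. *AISTATS*, 2020.

[11] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*, 2025.

[12] R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

[13] J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[14] T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.

[15] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

[16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

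[17] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[18] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

[19] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

[20] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[21] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

[22] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Wasserstein non-expansion

Until the final approximation step, we assume that $\psi$ is smooth, with bounded derivatives of every positive order. Write $g=\nabla\psi$ and $H=\nabla^2\psi\succeq0$. No estimate will depend on the size of $H$.

### A.1 A Gaussian estimate for the Hessian

**Lemma A.1.** *Let $Z\sim N(0,I_d)$, and let $F:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivatives. With all functions evaluated at $Z$,*
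$$\mathbb E\langle F,HF\rangle\le\gamma\big(\|F\|_2^2+2\|F\|_2\|\nabla F\|_2\big).$$

*Proof.* Put $G=\langle Z,F\rangle-\operatorname{div}F$. Gaussian integration by parts [18, Section 1.3] gives $\mathbb E\langle F,\nabla\varphi\rangle=\mathbb E[\varphi G]$ for smooth bounded $\varphi$ with bounded gradient, and
$$\mathbb EG^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\big((\nabla F)^2\big)\le(\|F\|_2+\|\nabla F\|_2)^2.$$
By the product rule, $\langle F,HF\rangle=\langle F,\nabla\langle g,F\rangle\rangle-\langle g,(\nabla F)F\rangle$. Since $|g|\le\gamma$,
$$
\mathbb E\langle F,HF\rangle=\mathbb E[\langle g,F\rangle G]-\mathbb E\langle g,(\nabla F)F\rangle\le\gamma\|F\|_2\big(\|G\|_2+\|\nabla F\|_2\big).\qquad∎
$$

### A.2 Moment estimates

Fix $x$ and a unit vector $\theta$. With $Z,Y$ as in Theorem 3.4, define
$$
v(y)=\mathbb E[H(Z)\theta\mid Y=y],\qquad H_\theta=\langle\theta,H(Z)\theta\rangle,\qquad h=\mathbb EH_\theta .
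$$

**Lemma A.2.** *If $k\ge2$ and $k\gamma^2\le1/100$, then $\mathbb E|v(Y)|^k\le(7\gamma\sqrt k)^{k-1}h$.*

*Proof.* By translating $\psi$, assume $x=0$. Take a standard Brownian motion $B$ with $Z=B_1$ and $\xi'=B_2-B_1$. Put $m=k/(k-1)\in(1,2]$ and $w=|v|^{k-2}v$, which is a bounded field. Then
$$
I:=\mathbb E|v(Y)|^k=\mathbb E|w(Y)|^m=\mathbb E\langle w(Y),H(Z)\theta\rangle.
$$
For $t\le5/3$, let $V_t(y)=\mathbb Ew(y+B_2-B_t)$. This field is smooth and bounded, with bounded derivatives, and $V_t(B_t)$ is a martingale. For $\epsilon>0$, write
$$[u]=(|u|^2+\epsilon^2)^{1/2},\qquad A_\epsilon=\mathbb E\big([V_{5/3}(B_{5/3})]^m\big).$$

*Step 1: choosing a time.* We use a standard computation from Littlewood–Paley theory [20]. The Hessian of $u\mapsto[u]^m$ is at least $m(m-1)[u]^{m-2}I_d$, and $m(m-1)\ge1/k$. Itô's formula gives
$$
\frac1{2k}\int_{4/3}^{5/3}\mathbb E\Big([V_t(B_t)]^{m-2}|\nabla V_t(B_t)|^2\Big)dt\le A_\epsilon .
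$$
Fix $t\in[4/3,5/3]$ at which the integrand is at most $6kA_\epsilon$, and write $V=V_t$. Jensen's inequality also gives $\mathbb E([V(B_t)]^m)\le A_\epsilon$.

Define
$$F_1=[V]^{m/2-1}V,\qquad F_2=[V]^{m/2}\theta.$$
Both fields satisfy $|F_j|^2\le[V]^m$ and $|\nabla F_j|^2\le[V]^{m-2}|\nabla V|^2$.

Let $\zeta=B_t-B_1$, which is independent of $Z$. Apply Lemma A.1 to $z\mapsto F_j(z+\zeta)$ for fixed $\zeta$, and average over $\zeta$ using Cauchy–Schwarz. For $j=1,2$, this yields
$$
\mathbb E\langle F_j(B_t),H(Z)F_j(B_t)\rangle\le\gamma(1+2\sqrt{6k})A_\epsilon\le6\gamma\sqrt k\,A_\epsilon.\tag{9}
$$

*Step 2: removing the subgradient from the argument of $V$.* Let
$$M=\exp\Big(-\frac{\langle g(Z),\zeta\rangle}{t-1}-\frac{|g(Z)|^2}{2(t-1)}\Big).$$
Shifting the Gaussian vector $\zeta$, conditionally on $Z$, gives
$$
I=\mathbb E\langle V(Z-g(Z)+\zeta),H(Z)\theta\rangle=\mathbb E\big(M\langle V(B_t),H(Z)\theta\rangle\big).
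$$
Since $t-1\ge1/3$, we have $\mathbb E(M^k\mid Z)\le\exp(3k(k-1)\gamma^2/2)$.

We now use convexity. Cauchy–Schwarz for the positive semidefinite form $H=H(Z)$, together with $m(1/2-1/k)=1-m/2$, gives the pointwise bound
$$
\begin{aligned}
\langle V,H\theta\rangle&\le\langle F_1,HF_1\rangle^{1/2}\,[V]^{1-m/2}\,H_\theta^{1/2}\\
&=\langle F_1,HF_1\rangle^{1/2}\,\langle F_2,HF_2\rangle^{1/2-1/k}\,H_\theta^{1/k}.
\end{aligned}
$$
Here $V,F_1,F_2$ are evaluated at $B_t$, and the middle factor is 1 when $k=2$. Hölder's inequality and (9) imply
$$
I\le(6\gamma\sqrt kA_\epsilon)^{1/m}\big(\mathbb E(M^kH_\theta)\big)^{1/k}\le(6\gamma\sqrt kA_\epsilon)^{1/m}\,e^{3(k-1)\gamma^2/2}\,h^{1/k}.\tag{10}
$$
Letting $\epsilon\to0$ replaces $A_\epsilon$ in the last expression by $A_0=\mathbb E|V_{5/3}(B_{5/3})|^m$.

*Step 3: returning to the law of $Y$.* The squared correlation between corresponding coordinates of $B_{5/3}$ and $B_2$ is $5/6$. Set $m_0=1+\frac56(m-1)$. Gaussian hypercontractivity [17] states that $\|\mathbb E(\varphi(B_2)\mid B_{5/3})\|_m\le\|\varphi(B_2)\|_{m_0}$. With $\varphi=|w|$, it gives
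$$A_0^{1/m}\le\|w(B_2)\|_{m_0}.$$

Let $N=\exp(-\langle g(Z),\xi'\rangle-|g(Z)|^2/2)$. Another Gaussian shift gives $I=\mathbb E(N|w(B_2)|^m)$. Define $\ell$ by $1/\ell=1/m_0-1/m$. Then $\ell=6km_0$, so $i:=\ell/m\le6k$. Since $\mathbb EN^{-i}\le e^{i(i+1)\gamma^2/2}$, Hölder's inequality yields
$$
\|w(B_2)\|_{m_0}\le I^{1/m}\,\|N^{-1/m}\|_\ell\le I^{1/m}\,e^{(6k+1)\gamma^2/2}.
$$

We may assume $I>0$. Substituting into (10) and dividing by $I^{1/m}$ gives
$$I^{1/k}\le e^{5k\gamma^2}(6\gamma\sqrt k)^{1-1/k}h^{1/k}.$$
Raise this to the power $k$ and use $k\le2(k-1)$. We obtain $I\le(6e^{10k\gamma^2}\gamma\sqrt k)^{k-1}h$, and $6e^{1/10}<7$. ∎

### A.3 Proof of Theorem 3.4

Let $J=\lceil p/2\rceil\le p$, so that $J\gamma^2\le1/1600$. We first show that
$$\mathbb E|\theta-v(Y)|^{2J}\le1.\tag{11}$$
Write $v=v(Y)$ and $q=\langle\theta,v\rangle=\mathbb E(H_\theta\mid Y)$. Then $q\ge0$ and $\mathbb Eq=h$. From $|\theta-v|^2=1-2q+|v|^2\le e^{-2q}+|v|^2$, we get
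$$
|\theta-v|^{2J}\le e^{-2Jq}+\sum_{j=1}^J\binom Jj|v|^{2j}.
$$

For the sum, Lemma A.2 gives $\mathbb E|v|^{2j}\le(98j\gamma^2)^jh/(9\gamma)$. Using $\binom Jj\le(eJ/j)^j$,
$$
\sum_{j=1}^J\binom Jj\mathbb E|v|^{2j}\le\frac h{9\gamma}\sum_{j\ge1}(267J\gamma^2)^j\le40J\gamma h.
$$

For the first term, put $\beta=\min\{2J,1/(10\gamma)\}$. Lemma A.2 gives $\mathbb Eq^2\le\mathbb E|v|^2\le10\gamma h$, so
$$
\mathbb Ee^{-2Jq}\le\mathbb Ee^{-\beta q}\le1-\beta h+5\beta^2\gamma h\le1-h\min\Big\{J,\frac1{20\gamma}\Big\}.
$$
Our assumptions imply $40J\gamma\le\min\{J,1/(20\gamma)\}$. This proves (11).

Now let $\theta=(y-x)/|y-x|$ and $\pi_r=K(x+r\theta)$. Write $Z_r,Y_r,v_r$ for the corresponding objects. For a test function $\varphi$,
$$
\frac d{dr}\mathbb E\varphi(Y_r)=\mathbb E\langle\nabla\varphi(Y_r),\theta-H(Z_r)\theta\rangle=\mathbb E\langle\nabla\varphi(Y_r),\theta-v_r(Y_r)\rangle.
$$
Bayes' formula provides a jointly continuous version of $v_r$. By (11), $\|\theta-v_r\|_{L^p(\pi_r)}\le1$ for every $r$, and Lemma 2.2 proves the theorem for smooth $\psi$.

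For general $\psi$, convolve with a Gaussian of vanishing variance. The resulting functions are convex and $\gamma$-Lipschitz, have bounded derivatives of every positive order, and their gradients converge to $\nabla\psi$ almost everywhere. Since $Z$ has a density, the corresponding kernels converge weakly at each point. Lower semicontinuity of $W_p$ completes the proof. ∎

## B From Wasserstein bounds to privacy

### B.1 Proof of Lemma 3.5

We steer an auxiliary process and then remove the steering by a change of measure, following [1, 5, 8].

Couple $y_\tau$ with a copy $\widetilde y_\tau$ of $\widehat y_\tau$ so that $\|y_\tau-\widetilde y_\tau\|_p\le r_\tau$. Given the past, draw $(m_t,\widetilde m_t)$ from an optimal coupling of $K_t(y_{t-1})$ and $\widehat K_t(\widetilde y_{t-1})$. Let $\kappa_t=a_t/(cr_{t-1}+b_t)\in[0,1]$, with $0/0=1$. With a fresh $\zeta_t\sim N(0,I_d)$, set
$$
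u_t=\frac{\kappa_t(m_t-\widetilde m_t)}{s_1},\qquad y_t=\Pi(m_t+s_1\zeta_t),\qquad\widetilde y_t=\Pi\big(\widetilde m_t+s_1(\zeta_t+u_t)\big).
$$
By (6), Minkowski's inequality and induction,
$$
\|m_t-\widetilde m_t\|_p\le cr_{t-1}+b_t,\qquad\|u_t\|_p\le a_t/s_1,\qquad\|y_t-\widetilde y_t\|_p\le r_t.
$$
Thus $\widetilde y_T=y_T$ almost surely, and $\mathcal E:=\sum_t|u_t|^2$ satisfies $\|\mathcal E\|_{p/2}\le\mu^2$.

Let $\mathbb P$ be the law of this construction, and define
$$d\mathbb Q=\exp\Big(-\sum_t\langle u_t,\zeta_t\rangle-\mathcal E/2\Big)d\mathbb P.$$
The factor for step $t$ has conditional mean one given the past and $(m_t,\widetilde m_t)$. Under $\mathbb Q$, therefore, the conditional laws of the pairs $(m_t,\widetilde m_t)$ are unchanged, and $\zeta_t+u_t$ is conditionally standard Gaussian. It follows that $\widetilde y_T$ has the law of $\widehat y_T$ under $\mathbb Q$. By data processing, the KL divergence between the two laws at time $T$ is at most
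$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\mathcal E/2\le\mu^2/2.$$

To prove (2), assume $\mu>0$, and put $\nu=\delta^{-1/p}\mu$ and $G=\{\mathcal E\le\nu^2\}$. Markov's inequality gives $\mathbb P(G^c)\le\delta$. What remains is an instance of fully adaptive Gaussian composition [19], which we prove directly. Let
$$u_t'=u_t\mathbf 1\Big\{\sum_{j\le t}|u_j|^2\le\nu^2\Big\},\qquad\mathcal E'=\sum_t|u_t'|^2\le\nu^2.$$
With an independent $\zeta_*\sim N(0,1)$, set
$$U=\sum_t\langle u_t',\zeta_t\rangle+\sqrt{\nu^2-\mathcal E'}\,\zeta_*.$$
Successive conditioning gives $\mathbb Ee^{sU-s^2\nu^2/2}=1$ for all real $s$, so $U\sim N(0,\nu^2)$. Let $d\mathbb Q'=e^{-U-\nu^2/2}d\mathbb P$. By the Neyman–Pearson lemma, every event $E$ satisfies
$$\mathbb P(E)\le\Phi\big(\Phi^{-1}(\mathbb Q'(E))+\nu\big).$$
Take $E=G\cap\{\widetilde y_T\in A\}$. On $G$ we have $u'=u$, so integrating out $\zeta_*$ shows that $\mathbb Q'(E)=\mathbb Q(E)\le\mathbb Q(\widetilde y_T\in A)$. Adding $\mathbb P(G^c)$ proves (2). ∎

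### B.2 Proof of Lemma 3.6

Let $\ell=dP/d\widehat P$, fix $\epsilon>0$, and put $A=\{\ell>1+\epsilon\}$. For $\mu<1$, apply (2) with $\delta=\mu^5$, so that $\delta^{-1/p}\mu\le\mu^{1/6}$. Using (3) with $e^\varepsilon=1+\epsilon/2$,
$$
(1+\epsilon)\widehat P(A)\le P(A)\le(1+\epsilon/2)\widehat P(A)+O_\epsilon(\mu^5).
$$
Hence $\widehat P(A)=O_\epsilon(\mu^5)$.

The functions $\chi_\alpha(u)=u^\alpha-1-\alpha(u-1)$ and $\chi(u)=u\log u-u+1$ both vanish at $u=1$, as do their first derivatives. Comparing second derivatives gives
$$\chi_\alpha\le\alpha(\alpha-1)(1+\epsilon)^{\alpha-1}\chi\qquad\text{on }[0,1+\epsilon].$$
On $A$, we use $\chi_\alpha(\ell)\le\ell^\alpha$ and Cauchy–Schwarz. Together these give
$$
(\alpha-1)D_\alpha(P\|\widehat P)\le\mathbb E_{\widehat P}\chi_\alpha(\ell)\le\alpha(\alpha-1)(1+\epsilon)^{\alpha-1}\frac{\mu^2}2+e^{(2\alpha-1)B/2}\,O_\epsilon(\mu^{5/2}).
$$
Divide by $\mu^2$, let $\mu\to0$, and then let $\epsilon\to0$. ∎

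## C Proof of Theorem 4.1

Rescale space so that $\eta\sigma=1$ and $\eta L=\gamma$. We first allow the constraint to change with time, and then reproduce the resulting process with one fixed set.

### C.1 A rotating constraint

Choose unit vectors $u_t\in\mathbb R^2$ with
$$u_{t+1}=\cos\phi_t\,u_t+\sin\phi_t\,u_t^\perp,\qquad\phi_t=\arcsin\frac{\gamma}{\sqrt{24t}}.$$
Start at the origin, and at step $t$ project onto the line $\mathbb Ru_t$. The first loss is given by $\eta f_1(x)=-\gamma\langle u_1,x\rangle$ for one sequence and by its negative for the other. The remaining losses are
$$\eta f_{t+1}(x)=\gamma\,\frac{|\langle u_t^\perp-\epsilon u_t,x\rangle|}{\sqrt{1+\epsilon^2}}.$$
They are almost surely differentiable at the iterates. As $\epsilon\downarrow0$, the iterates converge almost surely to $R_tu_t$, where
$$
R_1=\pm\gamma+\zeta_1,\qquad R_{t+1}=R_t\cos\phi_t+\gamma\sin\phi_t\operatorname{sgn}R_t+\zeta_{t+1},
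$$
and the $\zeta_t$ are independent standard normal variables. The two laws of $R_T$ are mirror images. Their total variation distance is therefore at least $\mathbb E\operatorname{sgn}R_T$, computed with the plus sign.

Define $r_t\ge0$ by the same recursion, but replace each Gaussian increment by one unit of time of Brownian motion absorbed at zero, and take $\operatorname{sgn}0=0$. The transitions of $R_t$ preserve odd functions. By the reflection principle and induction, $\mathbb E\varphi(R_t)=\mathbb E\varphi(r_t)$ for every odd $\varphi$ of polynomial growth. Put
$$\delta_t=\mathbb P(r_t>0)=\mathbb E\operatorname{sgn}R_t,\qquad m_t=\mathbb Er_t,\qquad k_t=\mathbb Er_t^3.$$

We prove by induction that $k_t\le6t\,m_t$. At $t=1$ we have $m_1=\gamma$ and $k_1=\gamma^3+3\gamma\le4\gamma$. Assuming the bound at $t$, Hölder's inequality gives
$$\delta_t\ge m_t/\sqrt{6t},\qquad\mathbb Er_t^2\le\sqrt{6t}\,m_t.$$
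Let $r'=r_t\cos\phi_t+\gamma\sin\phi_t\mathbf 1\{r_t>0\}$. Since $\cos\phi_t\ge1-\sin^2\phi_t$,
$$
m_{t+1}=\mathbb Er'\ge m_t\Big(1-\frac{\gamma^2}{24t}+\frac{\gamma^2}{12t}\Big)=m_t\Big(1+\frac{\gamma^2}{24t}\Big).
$$
Also $r'^2\le r_t^2+\gamma^2$, so $r'^3\le r_t^3+\gamma\sin\phi_t\,r_t^2+\gamma^2r'$. Therefore
$$
k_{t+1}=\mathbb Er'^3+3m_{t+1}\le\Big(6t+\frac{\gamma^2}2+\gamma^2+3\Big)m_{t+1}\le6(t+1)m_{t+1},
$$
which completes the induction. Using $1+\gamma^2/(24t)\ge(1+1/t)^{\gamma^2/24}$, we conclude that
$$\delta_T\ge\frac{\gamma}{\sqrt6}\,T^{-1/2+\gamma^2/24}.\tag{12}$$

### C.2 A fixed constraint

We add $N$ coordinates that record the time and do not enter the losses. Choose disjoint closed intervals $I_0,\dots,I_T$, at mutual distance at least $\omega>0$, with $2^{-t/2}$ in the interior of $I_t$. Set $u_0=u_1$ and
$$
\Gamma_t=\{w\in\mathbb R^N:|w|=\sqrt N,\ w_1/\sqrt N\in I_t\},\qquad
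\mathcal K=\operatorname{conv}\bigcup_{t=0}^T\Big(\Gamma_t\times\{ru_t:|r|\le N^{1/4}\}\Big).
$$
This set is compact and convex.

Suppose that $|w|\ge1.1\sqrt N$, that $\bar w:=\sqrt Nw/|w|\in\Gamma_t$, and that $|x|\le N^{1/4}$. We claim that for large $N$ the projection of $(w,x)$ is $(\bar w,\bar x)$, where $\bar x=\langle x,u_t\rangle u_t$. It suffices to check, for each point $(w',ru_{t'})$ of the union, that
$$
\langle w-\bar w,w'-\bar w\rangle+\langle x-\bar x,ru_{t'}-\bar x\rangle=-\frac12\Big(\frac{|w|}{\sqrt N}-1\Big)|w'-\bar w|^2+r\langle x-\bar x,u_{t'}\rangle
$$
is non-positive. If $t'=t$, the last term vanishes. Otherwise the expression is at most $-\omega^2N/20+\sqrt N$, which is negative for large $N$.

Start the algorithm at $(\sqrt Ne_1,0)$, and let $N\to\infty$ with $T$ and $\epsilon$ fixed. By the law of large numbers and induction on $t$, the point $(w,x)$ to be projected at step $t$ satisfies $|w|/\sqrt N\to\sqrt2$ and $\bar w_1/\sqrt N\to2^{-t/2}$ in probability, while $x$ is bounded in probability. With probability tending to one, the claim therefore applies at every step. The last two coordinates then follow the process of Section C.1 exactly.

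Since $1/\sqrt6>1/3$, the total variation bound follows from (12) by taking $\epsilon$ small and then $N$ large. Pinsker's inequality gives the KL bound. ∎
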